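# Sampling and copying without networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitra and Sire proposed generating time series by iterating a parameter-free interpolator of the training data, the Hilbert kernel. They observed realistic trajectories in some experiments, and verbatim copying or periodic motion in others. Existing theory describes a single prediction of this interpolator. We determine the long-time behavior of the generator. The training set is one trajectory of length $n$ of a Markov chain with a positive Lipschitz transition density, the inputs are lag windows of dimension $d$, and the kernel is $|x|^{-\beta}$ with $\beta\ge d$ and $\beta>8$. We prove that the orbit passes through three phases. First, although the map is deterministic, it samples an explicit Markov chain, which has the true conditional mean and a fraction $1-d/\beta$ of the true conditional covariance. Second, after a time of order $n^{1/(\beta-1)}$, multiplied by $(\ln n)^{d/(d-1)}$ when $\beta=d$, it locks onto the training trajectory and copies it to the end. We obtain an exponential limit law for this event, with an explicit hazard rate. Third, it converges to a cycle, which is the same for all but a vanishing fraction of initial conditions. Thus the exponent that is consistent for regression generates no noise in the limit. Larger exponents sample the true transitions up to an error of order $d/\beta$, and pay for it by copying sooner.

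**Keywords:** Hilbert kernel, generative modeling, memorization, Poisson–Dirichlet distribution

---

The output of a generative model should be distributed like the training data without being a copy of them. Mitra and Sire [1] proposed a generator simple enough that both requirements might be examined mathematically. The next value of a series is an average of recorded successors, weighted by an inverse power of the distance between lag windows, and this value is fed back as input. Nothing is trained and no noise is injected. A scheme of this kind reproduced the statistics of swimming fish. On simpler signals, it copied the training data after a transient, or became periodic.

The available theory does not reach these observations. The interpolator goes back to Shepard [2]. Devroye, Györfi and Krzyżak [3] proved its consistency when the exponent equals the dimension, and [1] found its asymptotic pointwise risk, $\sigma^2(x)/\ln n$. Barzilai, Kornowski and Shamir [4] proved that larger exponents give tempered overfitting. They represent the largest weights through sums of exponential variables, as we will too. All these results concern one query, independent of an i.i.d. sample. A generator is queried at its own output, which depends on every training point. Consistency even seems to work against generation, since a consistent regression returns the conditional mean and discards the noise.

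Consistency theorems exist for local resampling schemes [5,6], but these draw new random numbers at every step. Replay of training trajectories has been studied for flow matching [7,8], and both parroting and collapse to the mean are observed in time-series foundation models [9]. We know of no earlier limit theorem for the orbit of a deterministic interpolator of noisy data, or for the time at which it starts to copy.

Here we prove such theorems for the autoregression of [1], with scalar or vector values, a fixed lag length, and a single dependent training trajectory. We first describe the results and their meaning. The Methods section gives the precise statements, and the appendix contains the proofs.

## Results and discussion

### The three phases of an interpolating generator

Let $X_i\in\mathbb R^m$ be the training series and $W_i=(X_{i-L+1},\dots,X_i)$ its lag windows, of dimension $d=mL$. Starting from a prompt $Z_0$, the generator produces

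$$z_{t+1}=F_n(Z_t),\qquad F_n(x)=\sum_{i=1}^n w_i(x)X_{i+1},\qquad w_i(x)=\frac{|x-W_i|^{-\beta}}{\sum_{j=1}^n|x-W_j|^{-\beta}},\tag{1}$$

where $Z_t=(z_{t-L+1},\dots,z_t)$. Put $\alpha=d/\beta$. The Hilbert kernel has $\alpha=1$. If the data lie in an $m$-dimensional affine subspace of $\mathbb R^{m'}$, the Hilbert kernel of the ambient space has $\alpha=m/m'$. Both regimes therefore arise without any tuning.

- **Sampling (Theorem 1).** Until it starts to copy, the orbit behaves as a Markov chain. A step of this chain averages independent draws from the true transition law, with Poisson–Dirichlet weights of index $\alpha$. For $\alpha=1$, the step is the conditional mean. During this phase, typical generated windows are as far from the training windows as independent points would be.

- **Copying (Theorem 2).** Copying begins at a random time of order
$$T_n=\begin{cases}n^{1/(\beta-1)},&\beta>d,\\ n^{1/(d-1)}(\ln n)^{d/(d-1)},&\beta=d.\end{cases}\tag{2}$$
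It begins at an asymptotically uniform position in the training trajectory and continues to its end, with an error that decays doubly exponentially.

- **Cycling (Theorem 3).** One attracting cycle absorbs all but a vanishing fraction of the prompts. It consists of a final segment of the training trajectory and a much shorter generated passage.

### The origin of the copying time

The following heuristic gives the scale (2). At a typical point, the denominator in (1) has order $a_n=n^{1/\alpha}$, or $a_n=n\ln n$ if $\alpha=1$. If the orbit passes at a very small distance $e$ from $W_i$, its next value differs from $X_{i+1}$ by about $a_ne^\beta$. The training trajectory is thus surrounded by an attracting tube of radius $\delta=a_n^{-1/(\beta-1)}$. The tube has volume of order $n\delta^d=1/T_n$.

This calculation treats each step as a new random trial. Justifying that is the main difficulty, because the map is fixed and varies on the scale $n^{-1/d}$, so even the influence of distant training points can be amplified from step to step. We cancel that influence exactly, by slightly moving one training value for each generated step, and show that this barely changes the law of the data. We then replace the shifts of the training trajectory by independent paths. The resulting comparison holds in total variation up to times much longer than $T_n$.

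### Fidelity, originality and credit assignment

The generated transition law differs from the true one by an amount of order $\alpha$ in total variation (Theorem 4). At a fixed accuracy $\alpha<1$, Eq. (2) shows that generating $T$ steps before copying requires a training set of size

$$n\asymp T^{\,d/\alpha-1}.$$

The dimension, absent from the regression rate of [1], therefore reappears in generation.

Theorem 1 also gives the law of the weights that [1] proposes for assigning credit. For $\alpha=1$, every weight vanishes at a typical step. For $\alpha<1$, a few training points carry most of the weight even when nothing is being copied. The fish simulations of [1] typically use only a few points per step, which suggests the second regime. This is an interpretation only, since that scheme integrates predicted accelerations and lies outside our assumptions.

## Conclusion

A deterministic interpolator can act as a sampler, drawing its randomness from the noise stored in the training set. Within the family studied here, it can do so only by being inconsistent as a regression method, and only for a limited time. Collapse to the mean, copying and periodicity all follow from the same formula (1).

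Our results are asymptotic, at fixed $d$ and $\beta$, and assume exact arithmetic and a positive transition density. The condition $\beta>8$ arises because our comparison holds up to times $n^{\gamma}$ with $\gamma<1/7$. It covers the Hilbert kernel in every dimension $d\ge9$. We do not treat smaller exponents or noise-free training signals.

## Methods

### Definitions, assumptions, and problem setup

**Statistical model.** Let $\Omega\subset\mathbb R^m$ be compact and convex, with nonempty interior. Let $(X_i)_{i\in\mathbb Z}$ be a stationary Markov chain of order $L$ on $\Omega$, with law $\mathsf P$. We assume that its transition density $p(y\mid x)$ is Lipschitz and strictly positive on $\Omega^L\times\Omega$. The windows then have a continuous positive density $\rho$ on $\Omega^L$. Let $f(x)$ and $\Sigma(x)$ be the mean and covariance of $p(\cdot\mid x)$. We write $|\cdot|$ for the Euclidean norm and $V_d$ for the volume of the unit ball of $\mathbb R^d$.

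**Generator.** Throughout, $\beta\ge d$ and $\beta>8$. We use (1), with $F_n(W_i)=X_{i+1}$, and define $\alpha,a_n,\delta,T_n$ as above, so that $n\delta^dT_n=1$. The prompt is a fixed interior point of $\Omega^L$ whose $L$ entries are distinct. Lebesgue-almost every point qualifies. The only randomness is that of the training trajectory. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. Define

$$\Delta_t=\min_{1\le i\le n}|Z_t-W_i|,\qquad \tau=\min\{t\ge0:\Delta_t\le n^{-5}\},$$

and let $i_*$ be the index of the window nearest to $Z_\tau$.

**The limiting chain.** Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process. Independently, let $Y_j$ be i.i.d. with density $p(\cdot\mid x)$. Define $\mathcal S(x)=(\mathcal S^0,\mathcal S^1)\in\mathbb R\times\mathbb R^m$ by

$$\mathcal S(x)=\sum_{j\ge1}\Big(\frac{V_d\rho(x)}{\Gamma_j}\Big)^{1/\alpha}(1,Y_j)\quad(\alpha<1),\qquad \mathcal S(x)=V_d\rho(x)\,(1,f(x))\quad(\alpha=1).$$

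Let $Q_\alpha(x,\cdot)$ be the law of $\mathcal S^1/\mathcal S^0$. For $\alpha<1$, this is the law of $\sum_jP_jY_j$, where $P_j=\Gamma_j^{-1/\alpha}/\sum_i\Gamma_i^{-1/\alpha}$. The sequence $(P_j)$ has the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$, for which $\mathbb E\sum_jP_j^2=1-\alpha$ [10]. For $\alpha=1$, we set all $P_j=0$.

**The copying rate.** Let $\xi$ be the true chain, with windows $\Xi_s$, started from $\Xi_0=x$. Given $\xi$, draw independent copies $\mathcal S_s$ of $\mathcal S(\Xi_s)$. Starting from $U_0=U\in\mathbb R^d$, define

$$u_{s+1}=|U_s|^\beta G_s,\qquad G_s=\mathcal S^1_s-\mathcal S^0_s\,\xi_{s+1},\qquad U_s=(u_{s-L+1},\dots,u_s).\tag{3}$$

This recursion will describe the displacement of the orbit from the training trajectory, in units of $\delta$. Put

$$\kappa(x,U)=\mathbb P(U_s\to0),\qquad h(x)=\rho(x)\int_{\mathbb R^d}\kappa(x,U)\,dU.$$

### Rigorous results for interpolative autoregression

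#### The sampling phase

**Theorem 1.** *For each fixed $t$, the vector $(z_1,\dots,z_t)$ converges in law to the first $t$ steps of the order-$L$ chain with kernel $Q_\alpha$, started from $Z_0$.*

*Moreover, let $t_n\to\infty$ be deterministic, with $t_n=\infty$ allowed, and put $t'=\min(t_n,\tau)$. The following limits hold in probability.*

1. *For every continuous $\varphi$ on $\Omega^L\times\Omega$,*
$$\frac1{t'}\sum_{t<t'}\Big[\varphi(Z_t,z_{t+1})-\int\varphi(Z_t,y)\,Q_\alpha(Z_t,dy)\Big]\to0.$$
2. *The empirical law, over $t<t'$, of the decreasingly ordered weights $w_i(Z_t)$ converges to the law of $(P_j)$, for the product topology.*
3. *The empirical law, over $t<t'$, of $V_d\rho(Z_t)\,n\Delta_t^d$ converges to the standard exponential law.*

The three numbered statements concern one orbit of one training set. Thus the Markov behavior is not an effect of averaging over training sets.

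#### The onset of copying

**Theorem 2.** *The function $h$ is continuous and strictly positive on $\Omega^L$, and*

$$\mathbb P\Big(\frac1{T_n}\sum_{t<\tau}h(Z_t)>s\Big)\to e^{-s}\qquad(s\ge0).\tag{4}$$

*If the window chain of $Q_\alpha$ has a unique invariant law $\pi_\alpha$, as it always does for $\alpha<1$, then $\tau/T_n$ converges to the exponential law of rate $\int h\,d\pi_\alpha$.*

*In all cases, $i_*/n$ converges to the uniform law on $[0,1]$, and with high probability*

$$|z_{\tau+s}-X_{i_*+s}|\le n^{-5\cdot2^{\lceil s/L\rceil}}\qquad\text{for all }1\le s\le n+1-i_*.\tag{5}$$

For $L=1$, taking logarithms in (3) shows that $\beta^{-s}\ln|u_s|$ tends to $\ln|U|+\sum_j\beta^{-j-1}\ln|G_j|$. Hence

$$h(x)=V_d\rho(x)\,\mathbb E\prod_{j\ge0}|G_j|^{-d/\beta^{j+1}}.$$

For example, take the Hilbert kernel and i.i.d. uniform data in the unit ball. Then $G_j=-\xi_{j+1}$, and $|G_j|^d$ is uniform on $[0,1]$. The limit of $\tau/T_n$ is exponential with mean $\prod_{j\ge1}(1-d^{-j})$.

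#### The attracting cycle

**Theorem 3.** *With high probability, the window map $\Theta(x_1,\dots,x_L)=(x_2,\dots,x_L,F_n(x))$ has an attracting cycle with the following properties. Its period divided by $n$ converges to the uniform law on $[0,1]$. All but $O_{\mathbb P}(T_n)$ of its points lie within $2\sqrt L\,n^{-5}$ of consecutive training windows. The fraction of the volume of $\Omega^L$ in its basin tends to one in probability.*

#### Fidelity of the generated law

**Theorem 4.** *The law $Q_\alpha(x,\cdot)$ has mean $f(x)$ and covariance $(1-\alpha)\Sigma(x)$. There are $c,C>0$, independent of $x$ and $\alpha$, such that*

$$c\alpha\le\|Q_\alpha(x,\cdot)-p(\cdot\mid x)\|_{\rm TV}\le C\alpha.$$

*For $\alpha<1$, we also have $\|\pi_\alpha-\rho\|_{\rm TV}\le C\alpha$.*

By a diagonal argument, if $\beta$ grows slowly enough with $n$, then $\tau\to\infty$ and the time averages before $\tau$ converge to those of the true chain, both in probability.

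## Appendix A. Proofs of the theorems

### A.1 Preliminaries

Constants $c,C>0$ do not depend on $n$, which is assumed large. For a window $U$, let $\|U\|$ be the largest Euclidean norm of its $L$ entries. We use three standard consequences of the assumptions.

- **(F1)** Any $a$ coordinates of the chain have joint density at most $C^a$, given any other coordinates.
- **(F2)** For $M$ index intervals separated by gaps of at least $g$, with $g$ large, the joint law has density between $(1-Ce^{-cg})^M$ and $(1+Ce^{-cg})^M$ with respect to the product of their laws. This follows from Doeblin's argument, since the $L$-step window density is bounded above and below.
- **(F3)** By convexity, a ball of radius $s\le1$ centered in $\Omega$, or in $\Omega^L$, has at least a fixed fraction of its volume in that set. The points of $\Omega$ within $s$ of $\partial\Omega$ have volume at most $Cs$.

We also use the Mecke formula [11, Chapter 4]. For a Poisson process $\Pi$ of intensity $\lambda$ and $\phi\ge0$,

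$$\mathbb E\sum_{\xi\in\Pi}\phi(\xi,\Pi)=\int\mathbb E\,\phi(\xi,\Pi\cup\{\xi\})\,\lambda(d\xi),$$

and likewise for tuples of distinct points.

Fix $\gamma$ with $1/(\beta-1)<\gamma<1/7$, and put

$$N=\lceil n^\gamma\rceil,\quad k=n^{2/7},\quad r=(k/n)^{1/d},\quad \Lambda=\ln^4n,\quad r_1=(\Lambda^3/n)^{1/d},$$

$$\varepsilon_1=\Lambda^2\sqrt k\,(r_1/r)^\beta=n^{\frac{d-2\beta}{7d}+o(1)},\qquad \varepsilon_2=r^{-1}(r_1/r)^\beta=n^{\frac{5-2\beta}{7d}+o(1)}.$$

Since $r=n^{-5/(7d)}$, $\delta\ge n^{-8/(7d)}$ and $2\beta>d+5$,

$$T_n/N,\quad N^3k^2/n,\quad N\varepsilon_1,\quad N\varepsilon_2,\quad \varepsilon_1/r,\quad r^2/\delta\quad\text{are all }O(n^{-c}).\tag{6}$$

Also put $b=n^{-1/d}$ and $s_n=e^{-\sqrt{\ln n}}$. Fix disjoint closed balls $A_1,A_2$ in the interior of $\Omega$. The mean contribution of distant windows is

$$\mu(x)=(\mu^0,\mu^1)=n\int_{|x-x'|\ge r}|x-x'|^{-\beta}\,(1,f(x'))\,\rho(x')\,dx'.$$

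We have $cn\le\mu^0\le Ca_n$, and (F3) gives $\mu^0\ge ca_n$ when $\alpha=1$.

**Lemma 1.** *With probability at least $1-n^{-2}$, the following hold for every $x\in\Omega^L$.*

*(a) Some $W_i$ within $r_1$ of $x$ has $X_{i+1}\in A_1$, and the same is true for $A_2$.*

*(b) For every $s\ge r_1$, at most $Cns^d$ windows lie within $s$ of $x$.*

*(c) $\big|\sum_{|x-W_i|\ge r}|x-W_i|^{-\beta}(1,X_{i+1})-\mu(x)\big|\le C\Lambda\sqrt k\,r^{-\beta}$.*

*Statement (b), and statement (a) without the condition on $X_{i+1}$, also hold for a Poisson process of intensity $n\rho$.*

*Proof.* Let $g$ be $1$, a coordinate function, or the indicator of $A_1$ or $A_2$. Split the indices into residue classes modulo $\lceil\ln^2n\rceil$. By (F2), the law of each class is at most twice that of an i.i.d. sample. Apply Bernstein's inequality to each class, with a union bound over balls whose centers and radii lie on a grid of mesh $n^{-2}$. Sandwich any other ball between two of these. With the stated probability, for every ball $B$ of radius $s$, the sum $\sum_i1_B(W_i)g(X_{i+1})$ is then within $\Lambda(1+\sqrt{ns^d})$ of its mean.

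This gives (a) and (b), using (F3). For (c), integrate the deviations using

$$|e|^{-\beta}1_{|e|\ge r}=\int_r^\infty\beta s^{-\beta-1}1_{r\le|e|<s}\,ds.$$

The Poisson case is the same, without the splitting. ∎

### A.2 An ensemble of independent paths

The true orbit satisfies $D_t\,(1,z_{t+1})=\sum_i|Z_t-W_i|^{-\beta}(1,X_{i+1})$, where $D_t$ is the denominator in (1). The *truncated orbit* keeps the terms with $|Z_t-W_i|<r$ and replaces the rest by $\mu(Z_t)$.

Call $(X_{j+t})_{t\in\mathbb Z}$ the $j$-th *shift* of the data. At time $t$, it supplies the training pair of index $j+t$. We now replace the shifts by independent paths. Let $\Pi$ be a Poisson process of paths $\xi\in\Omega^{\mathbb Z}$ with intensity $n\mathsf P$, each with an independent uniform mark $j\in\{1,\dots,n\}$. For a path with windows $\Xi_t$, write $e_t=z_t-\xi_t$ and $E_t=Z_t-\Xi_t$. The path is *near* at time $t$ if $|E_t|<r$, and it *enters* at the first such $t\ge0$. The *ensemble orbit* is defined by

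$$D_t\,(1,z_{t+1})=\mu(Z_t)+\sum_{\xi\text{ near at }t}|E_t|^{-\beta}(1,\xi_{t+1}).\tag{7}$$

All estimates below are for times at most $N$, and are uniform in time.

Let $\mathcal F_t$ reveal, up to time $t$, the paths that entered before $t$. It determines $Z_t$. By induction, using the independence of a Poisson process on disjoint sets, the remaining paths are conditionally Poisson, with intensity $n\mathsf P$ restricted to paths that have not yet been near. The windows entering at $t$ therefore have intensity $n\rho\chi_t$ on the ball of radius $r$ about $Z_t$, where (F1) gives

$$1\ge\chi_t\ge1-C(r^m+Nr^d)=1-o(1).$$

Let $\mathcal F_t^+$ also reveal these paths up to time $t$. Given $\mathcal F_t^+$, the next values $\xi_{t+1}$ of the revealed paths are independent, with densities $p(\cdot\mid\Xi_t)$.

Let $S_t=(S_t^0,S_t^1)$ be $\mu(Z_t)$ plus the contribution to (7) of the paths entering at $t$.

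**Lemma 2.** *Conditionally on $\mathcal F_t$, the following hold.*

*(a) $\mathbb E(a_n/S_t^0)^m\le C$, and $\mathbb P(S_t^0>\lambda a_n)\le C\lambda^{-\alpha/2}$ for $\lambda\ge1$.*

*(b) Suppose that $Z_t\to x$ and that its entries are at least $s_n$ from $\partial\Omega$. Then $S_t/a_n$ converges in law to $\mathcal S(x)$. Among entering paths, the ordered ratios $|E_t|^{-\beta}/S_t^0$ converge in law to $(P_j)$, and the minimum of $V_d\rho(Z_t)n|E_t|^d$ converges in law to $\Gamma_1$.*

*Proof.* (a) For $\alpha=1$, the first bound follows from $\mu^0\ge ca_n$. For $\alpha<1$, the probability that no path enters within distance $s\le r$ is at most $e^{-cns^d}$. Use the nearest entering path if there is one, and $\mu^0\ge cn$ otherwise. The second bound follows from $\mu^0\le Ca_n$, Markov's inequality, and

$$n\int_{|e|<1}\min\Big(1,\frac{|e|^{-\beta}}{\lambda a_n}\Big)de\le C\lambda^{-\alpha/2}.$$

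(b) In a ball of fixed radius $R$, the points $E_t/b$ converge to a Poisson process of intensity $\rho(x)$, with independent next values of density $p(\cdot\mid x)$. This gives the last assertion. If $\alpha<1$, the rest of $S_t^0/a_n$ has mean at most $CR^{d-\beta}$, and we let $R\to\infty$.

If $\alpha=1$, we use the law of large numbers underlying [1,3]. With high probability, no path enters within $b(\ln n)^{-1/(2d)}$. Outside that ball, each term is at most $n\sqrt{\ln n}$, and the variance of the sum is $O(n^2\sqrt{\ln n})=o(a_n^2)$. Distances below $s_n$ contribute $(V_d\rho(x)(1,f(x))+o(1))\,n\ln n$ to the mean, and larger distances contribute $O(n\sqrt{\ln n})$. ∎

**Lemma 3.** *(a) For a path that entered before $t$, the density of $e_{t+1}$ given $\mathcal F_t$ is at most*

$$C\big(1+|E_t|^{-\beta}/a_n\big)^m.\tag{8}$$

*(b) Outside an $\mathcal F_t^+$-measurable event of probability at most $n^{-2}$, the density of $z_{t+1}$ given $\mathcal F_t^+$ is at most $(\ln n)^C$.*

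*Proof.* Let $w$ be the weight of the path in (7), with $w=0$ if it is not near. Condition on $\mathcal F_t^+$ and on the next values of the other paths. Then $e_{t+1}=(1-w)(\bar y-\xi_{t+1})$ with $\bar y$ fixed, and $(1-w)^{-1}\le1+|E_t|^{-\beta}/S_t^0$. Lemma 2(a) gives (8). In particular, by induction, no $E_t$ vanishes, almost surely.

For (b), apply Lemma 1 to the Poisson process of all windows $\Xi_t$. Parts (a) and (b) of that lemma show that the largest weight is at least $c/(\Lambda^3\ln n)$. Condition on all next values except the one that carries this weight. ∎

By the Mecke formula, a sum over paths entering at $t$ can be computed by adding one *tagged* path and integrating its window against $n\rho\chi_t$. We include the tagged path in $\mathcal F_t$ and exclude it from $S_t$. Lemma 2 and (8) remain valid, and (8) applies to the tagged path from time $t$ onward.

### A.3 Comparison of the true orbit with the ensemble

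The *record* of the true or truncated orbit consists of $z_1,\dots,z_N$ and all triples $(t,i,W_i)$ with $t<N$ and $|Z_t-W_i|<r$. In the ensemble, the triples are $(t,j+t,\Xi_t)$, where $j$ is the mark of a near path.

**Proposition 4.** *The total variation distance between the laws of the true record and the ensemble record tends to zero. This also holds for the prompt $Z_0=W_{n+1}$, with $\Pi$ independent of the prompt.*

The proof has three steps. In the first two, we condition on $W_{n+1}$. In both cases, the prompt is then a fixed interior point with distinct entries, almost surely.

#### Step 1: absence of coincidences between shifts

The *core* of a path is $(\xi_t)_{-L<t\le N}$. The *configuration* $\mathbf c=\{(j_a,c_a)\}_{a\le M}$ lists the marks and cores of the paths entering before $N$. It determines the record. With the orbit held fixed, let $\theta_a$ be the conditional probability, given the core $c_a$, that

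$$|\Xi_{s+j}-Z_s|<2r\quad\text{for some }0\le s<N,\ 0<|j|\le4N.\tag{9}$$

Let $\theta_*$ be the conditional probability, given $W_{n+1}$, that some $W_i$ with $n-4N\le i\le n$ is within $r$ of one of the fixed windows $Z_s$, $s<N$. We claim that, in the ensemble,

$$\theta_*+\sum_a\theta_a\to0\quad\text{in probability}.\tag{10}$$

We may discard the exceptional events of Lemma 3(b). Fix $t,s,j$, and count the paths that enter at $t$ and satisfy the inequality in (9). They satisfy the $L$ constraints $|\xi_{u+j}-z_u|<2r$, for $s-L<u\le s$. Give each constraint the date $\max(u,u+j)$. These dates are distinct. We integrate out the constraints from the latest to the earliest.

A constraint dated after $t$ has conditional probability at most $(\ln n)^Cr^m$. Indeed, its later variable has density at most $(\ln n)^C$ given the preceding $\mathcal F^+$, and its earlier variable is known.

Now consider constraints dated at most $t$. If $u+j\le t-L$, the constraint concerns a coordinate outside $\Xi_t$. By (F1), it contributes a factor $Cr^m$ to the bound $Cnr^d$ on the conditional mean number of entering paths. If $u+j>t-L$, it forces $|z_{u+j}-z_u|<3r$. This is impossible for two entries of the prompt. Otherwise it contributes a factor $(\ln n)^Cr^m$, by Lemma 3(b).

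The expected count is thus at most $(\ln n)^Cnr^{2d}$. Summing over $t,s,j$ bounds the mean of $\sum_a\theta_a$, off the discarded events, by $(\ln n)^CN^3k^2/n=o(1)$.

For $\theta_*$, the times $s\ge L$ contribute at most $(\ln n)^CN^2r^d$ in expectation, by Lemma 3(b). The times $s<L$ contribute at most $C(Nr^d+r^m)$ by (F1), since each $W_i$ with $i\le n$ has a coordinate outside $W_{n+1}$. This proves (10).

Also, $\mathbb EM\le CNk$, and the marks are independent and uniform. By (6) and (10), the configuration is with high probability *good*, in the following sense: $M\le Nk\ln n$, the marks are more than $20N$ from each other and from $1$ and $n$, and the sum in (10) is at most a suitable deterministic $o(1)$.

#### Step 2: from the ensemble to the truncated orbit

Call a finite set $\mathbf c$ of marked cores *admissible* if each of them enters, before time $N$, the orbit that $\mathbf c$ alone produces through (7). Let $q=q(\mathbf c)\le CNr^d$ be the probability that an independent path is near this fixed orbit at some time before $N$. By induction on time, an admissible $\mathbf c$ is the configuration exactly when its members are present and no other path is ever near its orbit before $N$. For distinct marks, the Mecke formula therefore gives the law

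$$e^{-nq}\prod_a\mathsf P(dc_a).\tag{11}$$

Fix a good admissible $\mathbf c$. Let $\mathcal E_j$ be the event that shift $j$ of the stationary data is near the orbit of $\mathbf c$ at some time before $N$. Let $\nu_l$ be the probability that $l$ consecutive events $\mathcal E_j$ all fail. As in the proof of the local lemma [12], we show by induction that $\nu_{l+1}\ge(1-2q)\nu_l$. Indeed, (F2) and the induction hypothesis give

$$\nu_l-\nu_{l+1}\le(1+Ce^{-cN})\,q\,\nu_{(l-2N)_+}\le(1+Ce^{-cN}+CNq)\,q\,\nu_l.\tag{12}$$

Treat $n$ as an additional mark. Call a shift $j\in(-N,n]$ *close*, *intermediate* or *remote* according as its distance to the marks is at most $4N$, in $(4N,6N]$, or greater than $6N$. Let $\nu$ be the product of the $\nu_l$ over the maximal runs of remote shifts. Since $nNq^2\to0$ and $Nq\to0$, Eq. (12) gives $\nu\ge(1-o(1))e^{-nq}$.

We compute densities with respect to $\prod_a\mathsf P(dc_a)$. By (F2), the event that the shifts $j_a$ have cores $c_a$ and that no remote $\mathcal E_j$ occurs has density $(1+o(1))\nu$. From it we remove two kinds of events.

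- Remove the events defining $\theta_a$ and $\theta_*$. They account for all close shifts other than the $j_a$, since only windows of index at most $n$ are used. Their coordinates are at least $N-L$ from those of the remote runs. By (F2), they have total density at most $2\nu(\theta_*+\sum_a\theta_a)=o(\nu)$.
- Remove $\mathcal E_j$ for each intermediate $j$. To bound its density, drop the conditions on the nearest $2N$ remote shifts. By (12), this changes $\nu$ by a factor $1+o(1)$, and (F2) then gives the bound $2q\nu$. The total is at most $C(M+1)Nq\nu=o(\nu)$.

On what remains, the truncated orbit has configuration $\mathbf c$, and the density is at least $1-o(1)$ times (11). Good configurations have mass $1-o(1)$, so the two configuration laws are $o(1)$ apart in total variation. We have also shown that the truncated orbit has the following property with high probability.

**(R)** If shift $j$ is near at some time before $N$, then $20N<j<n-20N$, and no shift $j'$ with $0<|j'-j|\le4N$ comes within $2r$ of the orbit before time $N$.

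#### Step 3: from the truncated orbit to the true orbit

We no longer condition on $W_{n+1}$. Let $A(z)$ be whichever of $A_1,A_2$ is farther from $z$, so that its distance from $z$ is at least $c$. For any orbit, let $i_t$ index the window nearest to $Z_t$ among those with $X_{i+1}\in A(z_{t+1})$. Ties are broken by a fixed rule. We call the values $y_t=X_{i_t+1}$, $t<N$, the *controls*.

For the truncated orbit, let $\mathcal G$ be the event that the conclusions of Lemma 1 and (R) hold, no $Z_t$ with $t<N$ equals a training window, and each $y_t$ is more than $\varepsilon_1$ from the boundary of $A(z_{t+1})$. In the ensemble, given $\mathcal F_t^+$ and which near paths have their next value in $A_1$, the next value of the nearest such path has bounded density. The same holds for $A_2$. The margin condition thus fails with probability $O(N\varepsilon_1)$. By Step 2, $\mathbb P(\mathcal G)\to1$.

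On $\mathcal G$, we have $K_t:=|Z_t-W_{i_t}|^{-\beta}\ge r_1^{-\beta}$. By (R), $W_{i_t}$ is not near $Z_s$ for $s\ne t$, so the $i_t$ are distinct. Moreover, every window $W_i$ containing the control $y_t$ is at least $2r$ from every $Z_s$, $s<N$. If $i-s\ne i_t-t$, this follows from (R). If $i-s=i_t-t$, then $W_i-Z_s$ has the entry $y_t-z_{t+1}$, of norm at least $c$.

Fix the indices $(i_t)$ and the values $v$ of all data coordinates other than the controls. These include $W_{n+1}$. Let $\mathfrak p(y,v)$ be the density of the data, and $\tilde D_t$ the truncated denominator. The truncated equation at time $t$ involves the controls only through the term $K_ty_t$. Solving it expresses $y_t$ as a measurable function of $(v,Z_t,z_{t+1})$, affine in $z_{t+1}$ with slope $\tilde D_t/K_t$. This change of variables is triangular. By Fubini's theorem, the density of $(z,v)$ on this part of $\mathcal G$ is

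$$\mathfrak p(y,v)\prod_{t<N}(\tilde D_t/K_t)^m.\tag{13}$$

We now hold $z$ fixed, in the manner of a Kac–Rice calculation, and look for controls $y'$ that make it the true orbit. If $\max_t|y'_t-y_t|\le\varepsilon_1$, all windows that move remain more than $r$ from the orbit, by (6). The true equations therefore take the form

$$\Phi_t(z,y'):=\sum_i|Z_t-W_i'|^{-\beta}(X'_{i+1}-z_{t+1})=K_t(y'_t-y_t)+R_t(y')=0,$$

where $R_t$ is the sum of the terms at distance at least $r$, minus $\mu^1(Z_t)-\mu^0(Z_t)z_{t+1}$. Each control occurs in at most $L+1$ terms. Together with Lemma 1(c), this gives

$$|R_t(y)|/K_t\le C\varepsilon_1/\Lambda,\qquad |\partial R_t/\partial y'_s|/K_t\le C\varepsilon_2.$$

Since $N\varepsilon_2\to0$, the map $y'\mapsto(y_t-R_t(y')/K_t)_t$ is a contraction of the set $\max_t|y'_t-y_t|\le\varepsilon_1$ into itself. Let $y'$ be its fixed point. The true orbit of the data $(y',v)$ is exactly $z$. It has the same record, and the same indices $(i_t)$, because each control stays in its ball.

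The Lipschitz bound on $\ln p$, Lemma 1(c) with the same derivative bound, and Hadamard's inequality give, respectively,

$$\mathfrak p(y',v)\ge e^{-CN\varepsilon_1}\mathfrak p(y,v),\qquad D_t\ge(1-\varepsilon_1)\tilde D_t,\qquad |\det\partial_{y'}\Phi|\le e^{CN\varepsilon_2}\prod_tK_t^m.$$

The determinant is nonzero by diagonal dominance. The matrix $\partial_z\Phi$ is block triangular, with diagonal blocks $-D_t\,\mathrm{Id}$. Hence the map from controls to true orbits has Jacobian $|\det\partial_{y'}\Phi|/\prod_tD_t^m$ at $y'$. By the area formula, this preimage contributes to the density of $(z,v)$ at least $1-o(1)$ times (13).

Integrate over $(z,v)$ and sum over $(i_t)$. Different index vectors give disjoint events, because the true orbit and the data determine them. For every measurable set $\mathcal R$ of records, uniformly in $\mathcal R$, we obtain

$$\mathbb P(\text{true record}\in\mathcal R)\ge(1-o(1))\,\mathbb P(\mathcal G,\ \text{truncated record}\in\mathcal R).$$

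This proves Proposition 4. ∎

The record determines $\min(\Delta_t,r)$, and hence $\tau$ and $i_*$ when $\tau<N$. By Lemma 1, it also determines the ordered true weights up to a uniform $o(1)$. It therefore suffices to prove the distributional statements of Theorems 1 and 2 in the ensemble.

### A.4 Capture of the orbit by a path

*Removal of departed paths.* After a path has entered, delete it at the first time that $|e_t|\ge r$. Until then, call it *live*. To be near again after that time, it would need $L$ consecutive values $|e_s|<r$, each produced at a time when it was not near. By (8), these have conditional probability at most $Cr^d$. The expected number of returns is thus at most $CNk\cdot Nr^d=o(1)$. Deletion leaves the record unchanged with high probability, and we use it from now on. Lemma 2 and (8) are unaffected.

Let $\ell=2\lceil\ln^2n\rceil$. A path entering at $t$ is *matched* if, while live, it has $|E_s|\le n^{-5}$ at some $s\le t+\ell$. It is *captured* if it is matched or is still live at $t+\ell$. Let $\sigma$ be the first entrance time of a captured path. Then $\sigma\le\tau$, and $\{t\le\sigma+\ell\}\in\mathcal F_t$.

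*Influence of earlier paths.* For a window $E$ with entries $e_i$, put

$$\Psi(E)=\prod_i\min(1,b/|e_i|)^m.$$

If $\Psi(E)<1$, then $|E|^{-\beta}/a_n\le(b/|E|)^d\le\Psi(E)$. Let $J_t$ be the sum of $\Psi(E_t)$ over the live paths that entered before $t$. Fix $c_0>0$ with $r^{\alpha/2}\le n^{-3c_0}$. Call time $t$ *clean* if $J_t\le n^{-c_0}$ and the entries of $Z_t$ are at least $s_n$ from $\partial\Omega$. At a clean time, earlier paths contribute $o(a_n)$ to (7), and all lie at distances much greater than $b$.

**Lemma 5.** *(a) If $J_{t_0}\le n^{-c_0}$, then with conditional probability $1-o(1)$ the same bound holds throughout $[t_0,t_0+\ell]$. This remains true in the presence of a tagged path, omitted from $J$.*

*(b) $\mathbb P(t\le\sigma+\ell,\ t\text{ is not clean})=o(1)$.*

*Proof.* Call a live path *deep* if $|E_t|\le br^{1/(2\beta)}$. A deep path has $\Psi=1$. For a path that is not deep, the bound (8) is at most $Cr^{-m/2}$. Dropping the oldest entry of $E_t$ multiplies $\Psi$ by at most $(r/b)^m$. The factor for the new entry has integral at most $Cb^m\ln n$ over $|e|<r$. Thus one step multiplies the expected value of $\Psi$ by at most $Cr^{m/2}\ln n$.

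For entering paths, the mean sum of $\Psi$ is at most $C\ln^Ln$, and the mean number of deep ones is at most $Cr^{\alpha/2}$. Let $J'_t$ be the part of $J_t$ due to paths that were never deep during $[t_0,t)$. Then

$$\mathbb E[J'_{t+1}\mid\mathcal F_t]\le Cr^{m/2}\ln n\,(J'_t+\ln^Ln).$$

Hence $\mathbb E[J'_t\mid\mathcal F_{t_0}]\le n^{-2c_0}$ for $t>t_0$. At each time, the probability that $J'_t>n^{-c_0}$, or that some path is deep for the first time since $t_0$, is therefore at most $Cn^{-c_0}$. A union bound proves (a).

For (b), take $t_0=0$. If $t\le\sigma+\ell$, every live path entered at time $t-\ell$ or later. So $J_t=J'_t$ unless a path first became deep during the last $\ell$ steps, which has probability $O(\ell n^{-c_0})$. The boundary condition fails with probability at most $(\ln n)^Cs_n+o(1)$, by Lemma 3(b) and (F3). ∎

*Escape from the tube.* For a tagged path, put $U_t=E_t/\delta$ and $u_t=e_t/\delta$. Since $a_n\delta^{\beta-1}=1$, Eq. (8) bounds the conditional density of $u_{t+1}$ by $C(\delta+|U_t|^{-\beta})^m$. For a large constant $R_0$, define the integrable function

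$$\mathcal V(U)=\prod_i\min(1,R_0/|u_i|)^{2m},$$

and set $\mathcal V=0$ after deletion. A live path has $\delta\|U_t\|^2\le r^2/\delta\le1$. If $\|U_t\|\ge R_0$, dropping the oldest entry and integrating the new one gives

$$\mathbb E[\mathcal V(U_{t+1})\mid\mathcal F_t]\le C\Big(\frac{\delta\|U_t\|^2+\|U_t\|^{2-\beta}}{R_0}\Big)^m\mathcal V(U_t)\le\tfrac12\mathcal V(U_t).$$

Thus $2^s\mathcal V(U_{t+s})$, stopped when $\|U\|\le R_0$, is a supermartingale. It is at least one at that stopping time. It is also at least one if the path is live at $s=\ell/2$, because $\mathcal V\ge n^{-C}$ on live paths. Consequently, from any state $U$ reached within $\ell/2$ steps of entrance, if the path has not yet been matched,

$$\mathbb P(\text{captured}\mid\text{past})\le\mathcal V(U).\tag{14}$$

The limits $\mathcal S^0(x)$ satisfy the bounds of Lemma 2(a), with $a_n$ replaced by one. The same calculation, with $\delta=0$, therefore applies to (3) and gives $\kappa(x,U)\le\mathcal V(U)$.

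**Lemma 6.** *At a clean time $t\le N-\ell$, add a tagged path with a fixed value $U_t=U\ne0$. If $Z_t\to x$, its conditional probabilities of being matched and of being captured both tend to $\kappa(x,U)$. Moreover, $\kappa$ is continuous in $x$, and $h$ is continuous and strictly positive.*

*Proof.* By Lemma 5(a), with probability $1-o(1)$ the other earlier paths contribute $o(a_n)$ during the next $\ell$ steps. While the tagged path is near, (7) then gives

$$u_{s+1}=|U_s|^\beta\,\frac{(S_s^1-S_s^0\xi_{s+1})/a_n+o(1)}{1+\delta|U_s|^\beta(S_s^0/a_n+o(1))},\tag{15}$$

with denominator at least one. By Lemma 2(b) and induction, any fixed number of steps converges in law to (3). The boundary condition of that lemma persists because $z_s=\xi_s+O_{\mathbb P}(\delta)$ and $\xi_s$ has bounded density.

Let $\eta$ be small, and suppose that $\|U_s\|<\eta$ at a time $s\le t+\ell/2$. By (15) and Lemma 2(a), outside an event of probability $C\eta^{\alpha/2}+o(1)$,

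$$|u_{s+j+1}|\le2^j\eta^{-1}|U_{s+j}|^\beta$$

holds up to time $t+\ell$, as long as the path is near. If $2^{L\beta+1}\eta^{\beta-2}\le1$, induction gives $|u_{s+j}|\le\eta2^{-j}$. The path is then matched. The same argument gives convergence to zero in (3).

Suppose instead that $\|U_s\|>1/\eta$ and the path has not been matched. By (14), it is captured with probability at most $(R_0\eta)^{2m}$. The same bound holds for convergence to zero in (3).

In (3), the ratio $\mathcal S^1/\mathcal S^0$ lies in $\Omega$. By (F3) and the tail bound on $\mathcal S^0$, for each $\epsilon>0$ the conditional probability of $|G_s|\le\epsilon$ is bounded below. Hence, from any state with $\|U\|\le1/\eta$, the process reaches $\|U\|<\eta$ in $L$ steps with probability at least $c(\eta)>0$. Choose $s_0$ so that it leaves $\{\eta\le\|U\|\le1/\eta\}$ within $s_0$ steps with probability at least $1-\eta$.

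The two events of reaching $\|U\|<\eta$, and of reaching $\|U\|>1/\eta$, within $s_0$ steps are open. The probability of being matched within $s_0$ steps tends to zero, since the limit process almost surely avoids zero. By the portmanteau theorem, the lower limit of the matching probability, the upper limit of the capture probability, and $\kappa(x,U)$ are all within $C\eta^{\alpha/2}$ of the probability of the first event under (3). Let $\eta\to0$.

The law of $\mathcal S(x)$ is continuous in $x$. The same argument, applied to the processes (3) started at $x_n\to x$, shows that $\kappa$ is continuous in $x$. Since $\kappa\le\mathcal V$, the function $h$ is finite and continuous. It is positive because $\kappa\ge1/2$ for small $U$. ∎

### A.5 The copying time: proof of Eq. (4)

Let $I_t$ be the number of captured paths entering at $t$. By the Mecke formula,

$$\mathbb E[I_t\mid\mathcal F_t]=\frac1{T_n}\int_{|U|<r/\delta}(\rho\chi_t)(Z_t-\delta U)\,\mathbb P(\text{tagged path captured}\mid\mathcal F_t,U_t=U)\,dU.$$

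By (14), this is always at most $C/T_n$. At clean times it equals $(h(Z_t)+o(1))/T_n$, by Lemma 6 and dominated convergence. The error is uniform, by compactness of $\Omega^L$.

Put $H_t=T_n^{-1}\sum_{s<t}h(Z_s)$, and let $g$ be continuous with compact support in $[0,\infty)$. Since $h\ge c$, only times $t\le CT_n$ contribute below. Lemma 5(b) gives

$$\mathbb E\sum_{t\le\sigma+\ell}g(H_t)I_t=\mathbb E\sum_{t\le\sigma+\ell}g(H_t)\frac{h(Z_t)}{T_n}+o(1)=\mathbb E\int_0^{H_\sigma}g(s)\,ds+o(1).\tag{16}$$

The left side involves only paths entering during $[\sigma,\sigma+\ell]$. We show that all but one of them can be neglected. Up to time $CT_n$, the expected number of captured paths that enter with $|U|>R$ is at most $C\int_{|U|>R}\mathcal V$. Paths with $|U|\le R$ enter at conditional Poisson rate at most $CR^d/T_n$. The expected number of pairs of these entering within $\ell$ steps of each other is thus at most $CR^{2d}\ell/T_n$. Letting $n\to\infty$ and then $R\to\infty$, we find that the left side of (16) is $\mathbb Eg(H_\sigma)+o(1)$.

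Every subsequential limit $H\in[0,\infty]$ of $H_\sigma$ therefore satisfies $\mathbb Eg(H)=\int g(s)\,\mathbb P(H>s)\,ds$. This forces $\mathbb P(H>s)=e^{-s}$.

Finally, by Lemmas 5(b) and 6, for each fixed $B$ the expected number of captured but unmatched paths entering by time $\min(\sigma+\ell,BT_n)$ is $o(1)$. So $\sigma\le\tau\le\sigma+\ell$ with high probability, which proves (4). In particular, $\tau/T_n$ and $T_n/\tau$ are bounded in probability, and $\tau<N$ with high probability. The marks are independent of the paths, so $i_*/n$ is asymptotically uniform. ∎

### A.6 The sampling phase: proof of Theorem 1

At a clean time, Lemma 2(b) gives the asserted conditional limit laws of $z_{t+1}$, of the ordered weights, and of $V_d\rho(Z_t)n\Delta_t^d$. For each bounded continuous test function, the error is uniformly $o(1)$, by compactness. Every fixed time is clean with high probability, by Lemma 5(b). Since $Q_\alpha(x,\cdot)$ is weakly continuous in $x$, induction proves the first assertion.

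For the time averages, put $t''=\min(t_n,\lceil BT_n\rceil)$. Split each centered summand into a bounded martingale difference and its conditional mean. By Doob's inequality, the martingale is $O_{\mathbb P}(\sqrt{t''})$ up to time $t''$. Since $\tau\le\sigma+\ell$ with high probability, Lemma 5(b) shows that the conditional means sum to $o_{\mathbb P}(t'')$ up to time $\min(t'',\tau)$. By (4), $t''/\min(t'',\tau)$ is bounded in probability. Also, $\min(t'',\tau)=t'$ outside an event of probability $e^{-cB}+o(1)$. Let $B\to\infty$. ∎

*The exponential law in Theorem 2.* By statement 1 of Theorem 1, every limit in law of the empirical measure of $(Z_t)_{t<\tau}$ is almost surely invariant for the window chain of $Q_\alpha$. If the invariant law is unique, then $\tau^{-1}\sum_{t<\tau}h(Z_t)\to\int h\,d\pi_\alpha$ in probability, and (4) gives the claim.

To prove uniqueness for $\alpha<1$, write

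$$\sum_jP_jY_j=P_1Y_1+(1-P_1)\bar y,\tag{17}$$

where $\bar y\in\Omega$ and $(P_1,\bar y)$ is independent of $Y_1$. Given $(P_1,\bar y)$, this variable has density at least $c$ on $P_1\Omega+(1-P_1)\bar y$. That set contains $A_1$ when $P_1$ is close to one, which has positive probability. So $Q_\alpha(x,\cdot)$ dominates a fixed multiple of Lebesgue measure on $A_1$, and Doeblin's condition holds after $L$ steps. ∎

### A.7 Copying and cycling: proofs of Eq. (5) and Theorem 3

For $i<j$, exposing the entries of $W_j$ in order gives $\mathbb P(|W_i-W_j|\le s)\le Cs^d$. With high probability, the windows $W_1,\dots,W_{n+1}$ are therefore at least $n^{-3}$ apart. We work on this event.

Let $W_i$ be the training window nearest to $x$, at distance $e$. Eq. (1) and its derivative give

$$|F_n(x)-X_{i+1}|\le C(1-w_i(x)),\qquad |\nabla F_n(x)|\le C(1-w_i(x))/e.$$

If $\|x-W_i\|\le2n^{-5}$, then

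$$1-w_i(x)\le n(2n^3e)^\beta\le Ce^{(2\beta-1)/5}\le Ce^3.$$

On this ball, it follows that $|F_n(x)-X_{i+1}|\le\|x-W_i\|^2$ and $|\nabla F_n|=o(1)$. The first bound gives (5) by induction, which completes Theorem 2.

These bounds also show that $F_n$ is $Cn^5$-Lipschitz on $\Omega^L$. In the norm $\|\cdot\|$, the map $\Theta$ sends the ball of radius $2n^{-5}$ about $W_i$ into the corresponding ball about $W_{i+1}=\Theta(W_i)$. Along these balls it does not expand distances, and every $L$ steps it contracts them by a factor of at least two.

Now take the prompt $W_{n+1}$. Proposition 4 and Section A.5 apply, so with high probability $\tau<N$ and $i_*\le n-n^{2/3}$. Put $P=\tau+n+1-i_*$, and let $\mathcal B\subset\Omega^L$ be the closed ball of radius $e^{-\sqrt n}$ about $W_{n+1}$.

The first $\tau$ steps expand distances by at most $e^{CN\ln n}$. They therefore send $\mathcal B$ into the ball of radius $2n^{-5}$ about $W_{i_*}$. The remaining steps send $W_{i_*}$ to $W_{n+1}$ and multiply distances by at most $2^{1-n^{2/3}/L}$. Hence $\Theta^P$ is a contraction of $\mathcal B$ into itself, and its fixed point lies on an attracting cycle. The cycle contains more than $P/2$ distinct points, so its minimal period is $P$. The statements about the period and the copied part follow from those about $i_*$ and $\tau$.

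Any other prompt whose copying begins at an index at most $n-n^{2/3}$ reaches $\mathcal B$, by (5). For almost every prompt, this has probability tending to one, by Theorem 2. By Fubini's theorem and dominated convergence, the expected volume outside the basin tends to zero. ∎

### A.8 Fidelity: proof of Theorem 4

The case $\alpha=1$ is immediate. For $\alpha<1$, the mean and covariance follow from the independence of the $Y_j$ and from $\mathbb E\sum_jP_j^2=1-\alpha$. The means of the bounded function $|y-f(x)|^2$ under the two laws differ by $\alpha\operatorname{tr}\Sigma(x)\ge c\alpha$. This proves the lower bound.

Given $(P_1,\bar y)$, the variable (17) is the image of $Y_1$ under a homothety of ratio $P_1$ that maps $\Omega$ into itself. Since $p$ is Lipschitz, its law has overlap at least $P_1^m(1-C(1-P_1))$ with $p(\cdot\mid x)$. The total variation distance is therefore at most

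$$C\,\mathbb E(1-P_1)\le C\Big(1-\mathbb E\sum_jP_j^2\Big)=C\alpha.$$

Finally, the true $L$-step window kernel contracts total variation by a factor $1-c$, and it differs from the $L$-step kernel of $Q_\alpha$ by at most $CL\alpha$. Hence $\|\pi_\alpha-\rho\|_{\rm TV}\le CL\alpha+(1-c)\|\pi_\alpha-\rho\|_{\rm TV}$, which gives the last claim. ∎
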